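# THE HESTENES–STIEFEL METHOD WITH A LOOK-AHEAD LINE SEARCH AND ITS NEARLY OPTIMAL ITERATION COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu [Acta Math. Vietnam. 37 (2012), 161–169] obtain global convergence for a family of conjugate gradient methods through the line search alone. We treat the Hestenes–Stiefel method, to which their short-step argument does not apply. Let $f$ be possibly nonconvex, with an $L$-Lipschitz gradient and $f(x_1)-\inf f\le\Delta$. We give positive step lengths with which the method, without truncation or a restart rule, finds a gradient of norm at most $\varepsilon$ in $O(L\Delta\varepsilon^{-2}\log^5(2+L\Delta\varepsilon^{-2}))$ iterations. Level sets may be unbounded. Up to the logarithmic factor, no choice of step lengths does better. The quotient $0/0$ in the formula is read as $0$. The rule uses $L$, $\Delta$, $\varepsilon$ and exact one-dimensional searches, and it allows isolated uphill steps and isolated non-descent directions. The bound counts iterations, not function evaluations.

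*Key words and phrases.* Conjugate gradient method, Hestenes–Stiefel method, line search, worst-case complexity.

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

and write $g$ for the gradient of $f$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method sets $d_1=-g_1$ and

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

The original parameter, due to Hestenes and Stiefel (HS) [8], is

$$\beta_{k+1}=\frac{g_{k+1}^\top y_k}{d_k^\top y_k}. \tag{1.3}$$

It enforces the conjugacy condition $d_{k+1}^\top y_k=0$. If the numerator vanishes, $-g_{k+1}$ already satisfies this condition, and we take $\beta_{k+1}=0$ even when the denominator vanishes too.

On nonconvex functions the HS method can fail with the usual line searches. Powell [11] showed that it can cycle with exact steps, for which it coincides with the Polak–Ribière–Polyak (PRP) method. Diao [5] recently constructed functions that are bounded below and have Lipschitz gradients, on which it fails with steps satisfying any prescribed strong Wolfe conditions.

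One remedy is to change the direction. Gilbert and Nocedal [6] replace $\beta_k$ by $\max\{\beta_k,0\}$. The nonconvex complexity bounds in [3, 9] concern methods with restart conditions. For the unmodified PRP method with exact steps, worst-case rates are known on strongly convex functions [4].

The other remedy keeps the formula and changes the line search. Grippo and Lucidi [7] did this for PRP by testing the next direction before accepting a step, and Zhou [14] did it with an approximate descent rule. Shi and Guo [12] and Sun and Liu [13] covered parameters with the numerator of (1.3) and the denominator $u_1\|g_k\|^2-u_2g_k^\top d_k$. These denominators do not depend on $\alpha_k$. Hence $\beta_{k+1}\to0$ as $\alpha_k\to0$, and a short step always restores a good direction. In (1.3) the numerator and denominator tend to zero together, so this device is lost.

In this paper we show that step lengths alone nevertheless give the HS method the optimal order $\varepsilon^{-2}$, up to logarithms. We know of no earlier polynomial iteration bound for (1.2)–(1.3) on general nonconvex functions. The proof rests on two observations.

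1. If $\beta_{k+1}<0$, the next search ray contains a point $x_k-\tau g_{k+1}$ with $\tau>0$. Two HS steps can then do the work of a gradient step.
2. If $\beta_k\ge0$ and $x_k$ globally minimizes a linearly tilted objective on the previous ray, then a similar step from $x_k$ yields a lower bound on $g_{k+1}^\top g_k$. A run of such steps improves the slope of the search direction.

Inspecting the next direction during the search follows [7, 12, 13]. Allowing an uphill step that the next step must repay is the idea of the watchdog technique [2]. The tilted step is a global form of the Curry–Altman rule; see [10].

The following assumption is in force throughout.

**Assumption 1.1.** (H1): $f(x_1)-\inf f\le\Delta<\infty$.

(H2): $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in\mathbb R^n$.

Section 2 describes the method and shows that its steps exist. Section 3 proves the iteration bound, Section 4 discusses its sharpness, and Section 5 concludes.

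## 2. The method

Fix $\varepsilon>0$ with $\|g_1\|>\varepsilon$, and put

$$G=\sqrt{2L\Delta},\qquad R=\frac G\varepsilon,\qquad p=\lceil 2\log_2R\rceil+15,\qquad \delta=\frac{\varepsilon^2}{128p^2L}.$$

By (H2),

$$f(z)\le f(x)+g(x)^\top(z-x)+\tfrac L2\|z-x\|^2. \tag{2.1}$$

Hence $\|g(x)\|\le G$ whenever $f(x)\le f_1$. In particular $R>1$, and

$$p\ge16,\qquad \log_2R+1\le \tfrac p2,\qquad R^{2/(p-1)}\le2,\qquad 2^{p/2}\ge\max\{128R,16p\}. \tag{2.2}$$

We measure a direction by

$$A_k=\frac{\|d_k\|}{|g_k^\top d_k|},\qquad \gamma_k=-\frac{g_k^\top d_k}{\|g_k\|^2},\qquad D_k=\frac{\|d_k\|}{\|g_k\|^2}.$$

Thus $1/A_k$ is the absolute slope of $f$ along $d_k$. If $\|g_k\|\le G$, then $GA_k\ge1$ and $1/\varepsilon\le RA_k$. For a descent direction, $D_k=\gamma_kA_k$.

At iteration $k$ let $u=d_k/\|d_k\|$ and $a=1/A_k$. For $t\ge0$ define

$$\varphi(t)=f(x_k+tu),\qquad h(t)=g(x_k+tu),$$

$$N(t)=h(t)^\top(h(t)-g_k),\qquad e(t)=\varphi'(t)-\varphi'(0).$$

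To *take the step* $t$ means to set $\alpha_k=t/\|d_k\|$. Then (1.3) gives

$$d_{k+1}=-g_{k+1}+bu,\qquad b=N(t)/e(t),$$

with $b=0$ if $N(t)=0$. We say that *ray $k$ reaches* $\lambda$ if $\varphi(t)\le\lambda$ for some $t\ge0$. By (2.1),

$$\text{if $d_k$ is a descent direction, ray $k$ reaches } f_k-\frac1{2LA_k^2}. \tag{2.3}$$

The line search uses four kinds of steps.

- A **deep step** to level $\lambda$ is any $t>0$ with $\varphi(t)\le\lambda$, $\varphi(t)<\varphi(0)$ and $|\varphi'(t)|\le a/(8R)$.
- A **tilted step** with parameter $\theta\in(0,1)$ is a global minimizer of $\varphi(t)+(1-\theta)at$ over $t\ge0$.
- The **turning step** from $t_0$ is the smallest $T\ge t_0$ with $\max\{N(T),F(T),e(T)-\psi(T)\}\ge0$, where
$$F(t)=4Lt\,e(t)+N(t),\qquad \psi(t)=\frac{16\delta}{t+2^{-p}\ell},\qquad \ell=\frac{18p\delta}{a}.$$
- A **recovery step** to level $\lambda$ is any $t>0$ with $\varphi(t)\le\lambda$, $h(t)^\top g_k\ge\frac14\|g_k\|^2$ and $h(t)^\top d_k\le-\frac14\|g_k\|^2$.

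**Algorithm 2.1.**

*Step 0:* Set $k=1$ and $d_1=-g_1$. Whenever a step is taken below, stop if $\|g_{k+1}\|\le\varepsilon$. Otherwise form $d_{k+1}$ by (1.2)–(1.3) and increase $k$ by one.

*Step 1:* Begin a new cycle, with target $V=f_k-\delta$, in stage I.

*Step 2:* If ray $k$ reaches $V$, take a deep step to level $V$ and go to Step 1.

*Step 3:* Let $\theta=1/p$ in stage I and $\theta=(1-1/p)/\gamma_k$ in stage II. Find a tilted step $t_0$ with parameter $\theta$. If $N(t_0)<0$, go to Step 5.

*Step 4:* Take the step $t_0$. In stage I, pass to stage II if now $g_k^\top g_{k-1}\ge-2\|g_k\|^2$. If $60p^2$ steps have been taken in stage II of this cycle, go to Step 1. Otherwise go to Step 2.

*Step 5:* If $F(t_0)>0$, take the step $t_0$ and go to Step 1. Otherwise take the turning step from $t_0$.

*Step 6:* If $|g_k^\top d_k|<\|g_k\|^2/(32R^2)$, take a recovery step to level $V$. Otherwise take a deep step, to level $V$ if ray $k$ reaches $V$ and to level $f_{k-1}$ if it does not. Go to Step 1.

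**Remark 2.1.** Every direction is given by (1.2)–(1.3). Each step length is found from stored data and from $f$ and $g$ on the current ray. The convention for $0/0$ can be needed only at a turning step.

In the lemmas below, all iterates have gradient norm greater than $\varepsilon$, since otherwise the algorithm has stopped.

**Lemma 2.1.** *Let $\|g_k\|\le G$, $g_k^\top d_k\ne0$ and $\lambda\le f_1$. Suppose that some $\bar t>0$ satisfies $\varphi(\bar t)\le\lambda$ and $\varphi(\bar t)<\varphi(0)$. Then a deep step to level $\lambda$ exists. After any such step, $d_{k+1}$ is a descent direction and $A_{k+1}\le8RA_k$.*

*Proof.* If $\varphi'(\bar t)>0$, use a minimizer of $\varphi$ on $[0,\bar t]$, which is interior. Otherwise use the first $t\ge\bar t$ with $\varphi'(t)\ge-a/(8R)$. It exists because $\varphi$ is bounded below.

At a deep step, $|e(t)|\ge7a/8$ and $|N(t)|\le2G\|g_{k+1}\|$. Hence

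$$|b|\le\tfrac{16}7GA_k\|g_{k+1}\|,\qquad |b\varphi'(t)|\le\tfrac27\varepsilon\|g_{k+1}\|.$$

It follows that $g_{k+1}^\top d_{k+1}\le-\frac12\|g_{k+1}\|^2$ and $\|d_{k+1}\|\le4GA_k\|g_{k+1}\|$. These two bounds give $A_{k+1}\le8RA_k$. □

**Lemma 2.2.** *Let $d_k$ be a descent direction. A tilted step $t_0$ exists, is positive, and satisfies*

$$e(t_0)=\theta a,\qquad \varphi(t_0)\le f_k-(1-\theta)at_0,\qquad \varphi(t_0+s)\ge\varphi(t_0)+s\varphi'(t_0)\quad(s\ge0). \tag{2.4}$$

*Suppose that $N(t_0)\ge0$ and that this step is taken. Put*

$$P_k=\frac{g_{k+1}^\top g_k}{\|g_{k+1}\|^2},\qquad q_k=\frac{1-P_k}{\theta\gamma_k}.$$

*Then $\beta_{k+1}\ge0$, $q_k\ge0$, and*

$$\gamma_{k+1}=1+(1-\theta)\gamma_kq_k\ge1,\qquad D_{k+1}\le q_kD_k+\frac1\varepsilon. \tag{2.5}$$

*Proof.* The tilted function has negative derivative at $0$ and tends to $+\infty$. So it has a positive global minimizer, at which $\varphi'(t_0)=-(1-\theta)a$. This and minimality give (2.4).

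Since $N(t_0)=(1-P_k)\|g_{k+1}\|^2$ and $a=\gamma_k/D_k$, we have $b=q_kD_k\|g_{k+1}\|^2\ge0$. Now (2.5) follows from

$$g_{k+1}^\top d_{k+1}=-\|g_{k+1}\|^2-b(1-\theta)a,\qquad \|d_{k+1}\|\le\|g_{k+1}\|+b.\qquad\square$$

The next lemma handles a trial step that would make $\beta_{k+1}$ negative.

**Lemma 2.3.** *Let $d_k$ be a descent direction, let $f_k\le\min\{f_1,V+\delta\}$, and suppose that ray $k$ does not reach $V$. Let $t_0$ be a tilted step with $\theta\le1-1/p$ and $N(t_0)<0$. Then Step 5, and Step 6 if required, can be carried out, and*

$$f_{k+1}\le f_k+\frac{\varepsilon^2}{128L}. \tag{2.6}$$

*They end at an index $m\in\{k+1,k+2\}$ such that $f_m\le f_k$, $d_m$ is a descent direction, and at least one of the following holds:*

*(i) $f_m\le V$ and $A_m\le512pR^5A_k$;*

*(ii) $A_m\le 2/\varepsilon+A_k/100$.*

*Proof.* Since $\varphi(t_0)>V\ge f_k-\delta$, (2.4) gives $at_0<p\delta$.

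Suppose first that $F(t_0)>0$. Then $|b|<4Lt_0<\varepsilon^2A_k/(32p)$ and $|\varphi'(t_0)|<a$. So $g_{k+1}^\top d_{k+1}\le-\frac12\|g_{k+1}\|^2$, and

$$A_{k+1}\le\frac{2(\|g_{k+1}\|+|b|)}{\|g_{k+1}\|^2}\le\frac2\varepsilon+\frac{A_k}{16p}.$$

This is (ii), and $f_{k+1}<f_k$ by (2.4).

From now on let $F(t_0)\le0$. We have $t_0<\ell$ and $\int_0^\ell\psi=16\delta\ln(1+2^p)\le16p\delta$. If $e<\psi$ held throughout $[t_0,\ell]$, then $\varphi'=e-a$ would give

$$\varphi(\ell)\le f_k-a(\ell-t_0)+16p\delta\le f_k-p\delta\le V,$$

which is excluded. Hence the turning step exists and $T\le\ell$. Integrating over $[t_0,T]$ in the same way gives $f_{k+1}\le f_k+16p\delta$, which implies (2.6).

By the minimality of $T$ and continuity, $N(T)\le0$ and $F(T)\le0$. The first inequality gives $\|g_{k+1}\|\le\|g_k\|\le G$. Also $f_{k+1}>V$, because $x_{k+1}$ lies on ray $k$. By (2.3) and (2.6),

$$\text{if $d_{k+1}$ is a descent direction and $A_{k+1}\le1/\varepsilon$, ray $k+1$ reaches $V$.} \tag{2.7}$$

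*Case 1: $N(T)=0$.* Here $d_{k+1}=-g_{k+1}$ and $A_{k+1}<1/\varepsilon$. By (2.7), Step 6 takes a deep step to level $V$. Lemma 2.1 gives $A_{k+2}\le8R/\varepsilon\le8R^2A_k$, so (i) holds.

In the remaining cases $N(T)<0$, and either $F(T)=0$ or $e(T)\ge\psi(T)$. Thus $e(T)>0$ and $b<0$. Put

$$\tau=\frac T{|b|}=\frac{Te(T)}{|N(T)|}\le\frac1{4L},$$

where the inequality is $F(T)\le0$. Since $\tau b=-T$, ray $k+1$ contains the points

$$z(\rho)=x_{k+1}+\rho\tau d_{k+1}=x_k+(1-\rho)Tu-\rho\tau g_{k+1},\qquad0\le\rho\le1. \tag{2.8}$$

In particular $z(1)=x_k-\tau g_{k+1}$. Since $g_k^\top g_{k+1}=\|g_{k+1}\|^2+|N(T)|$, inequality (2.1) yields

$$f(z(1))\le f_k-W,\qquad W:=Te(T)+\tfrac78\tau\|g_{k+1}\|^2. \tag{2.9}$$

*Case 2: $N(T)<0$, $F(T)<0$ and $T<2^{-p}\ell$.* By (2.2),

$$e(T)\ge\psi(T)\ge\frac{4\cdot2^p}{9p}\,a\ge910Ra,$$

so $\varphi'(T)\ge900Ra$. Therefore

$$-g_{k+1}^\top d_{k+1}=\|g_{k+1}\|^2+|b|\varphi'(T)\ge\min\{\varepsilon,900Ra\}\,\|d_{k+1}\|.$$

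Thus $d_{k+1}$ is a descent direction, Step 6 calls for a deep step, and

$$A_{k+1}\le\max\{1/\varepsilon,\ A_k/(900R)\}.$$

If ray $k+1$ reaches $V$, Lemma 2.1 gives $A_{k+2}\le8R^2A_k$, and (i) holds.

If it does not, then $A_{k+1}\le A_k/(900R)$ by (2.7). A deep step to level $f_k$ exists: in Lemma 2.1 use the point $z(1)$ if $f(z(1))<f_{k+1}$, and a short descent step otherwise. It gives $A_{k+2}\le8A_k/900$, which implies (ii).

*Case 3: $N(T)<0$, and $F(T)=0$ or $T\ge2^{-p}\ell$.* We first show that

$$W\ge8\delta,\qquad \|d_{k+1}\|\le2pG^2A_k. \tag{2.10}$$

If $F(T)=0$, then $\tau=1/(4L)$. So $W\ge7\varepsilon^2/(32L)\ge8\delta$ and $|b|=4LT\le4L\ell\le pG^2A_k$.

Otherwise $e(T)\ge\psi(T)\ge8\delta/T$. So $W\ge8\delta$ and $e(T)\ge8\delta/\ell=4a/(9p)$. Since $-\frac14\|g_k\|^2\le N(T)<0$, we again get $|b|\le pG^2A_k$.

In both situations $\|d_{k+1}\|\le G+pG^2A_k$, and (2.10) follows. By (2.9),

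$$f(z(1))\le V+\delta-W\le V-\tfrac78W.$$

In particular ray $k+1$ reaches $V$, and $d_{k+1}\ne0$.

Put $\zeta=g_{k+1}^\top d_{k+1}$. If $|\zeta|\ge\|g_{k+1}\|^2/(32R^2)$, then $A_{k+1}\le64pR^4A_k$ by (2.10), and Lemma 2.1 gives (i).

Suppose finally that $|\zeta|<\|g_{k+1}\|^2/(32R^2)$. We must show that a recovery step exists. The function $\chi(\rho)=f(z(\rho))$ satisfies $\chi(0)>V$ and $\chi(1)\le V-\frac78W$. Apply the mean value theorem between the last point where $\chi=V-\frac12W$ and the point $1$. This gives $\rho\in(0,1)$ with

$$\chi(\rho)\le V-\tfrac12W,\qquad \chi'(\rho)\le-\tfrac38W.$$

Write $\tilde g=g(z(\rho))$. Since $W/\tau\ge\frac78\|g_{k+1}\|^2$, the second inequality implies $\tilde g^\top d_{k+1}\le-\frac14\|g_{k+1}\|^2$.

By (2.8), the point $z(\rho)+\rho\tau g_{k+1}$ lies on ray $k$, so its value exceeds $V$. Hence, by (2.1) and $\frac L2\tau^2\|g_{k+1}\|^2\le W/7$,

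$$V<V-\tfrac12W+\rho\tau\,\tilde g^\top g_{k+1}+\tfrac17W.$$

Thus $\tilde g^\top g_{k+1}\ge5W/(14\tau)\ge\frac14\|g_{k+1}\|^2$. So $z(\rho)$ gives a recovery step to level $V$.

Now let $x_{k+2}$ come from any such recovery step, and put $\mu=-g_{k+2}^\top d_{k+1}\ge\frac14\|g_{k+1}\|^2$. Then $|\zeta|\le\mu/(8R^2)$ and $d_{k+1}^\top y_{k+1}=-(\mu+\zeta)\ne0$. From (1.2)–(1.3) and $\|g_{k+2}\|\le G$,

$$g_{k+2}^\top d_{k+2}=-\frac{\mu\,g_{k+2}^\top g_{k+1}+\zeta\|g_{k+2}\|^2}{\mu+\zeta}\le-\frac{\mu\varepsilon^2/4-\mu\varepsilon^2/8}{9\mu/8}=-\frac{\varepsilon^2}9.$$

Moreover $|\beta_{k+2}|\le2G^2/(7\mu/8)\le10R^2$. By (2.10), $\|d_{k+2}\|\le21pR^2G^2A_k$. Therefore $A_{k+2}\le189pR^4A_k$, and (i) holds. □

## 3. Global convergence and iteration complexity

Consider a cycle that begins at an index $s$ with $f_s\le f_1$ and with a descent direction $d_s$. Write $A=A_s$.

If $A\le8p/\varepsilon$, then ray $s$ reaches $V$ by (2.3), and the cycle consists of one deep step. In Lemmas 3.1 and 3.2 we may therefore assume that

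$$A>8p/\varepsilon. \tag{3.1}$$

Steps taken in Step 4 decrease $f$ and end on a ray that does not reach $V$. The iterates they produce thus have values in $(V,V+\delta]$ and gradient norms in $(\varepsilon,G]$. By (2.5) they have $\gamma_k\ge1$, so $\theta\le1-1/p$ in both stages.

**Lemma 3.1.** *Step 4 is executed at most $p/2$ times in stage I, and the resulting iterates satisfy $A_k\le3A$. If stage II begins at index $k$, then $\gamma_k\le3p$.*

*Proof.* A step with $P_k<-2$ has $\|g_{k+1}\|<\frac12\|g_k\|$. There can be at most $\log_2R$ such steps in succession, and the first step with $P_k\ge-2$ ends the stage. By (2.2) there are at most $p/2$ steps.

For $\theta=1/p$, (2.5) reads

$$\gamma_{k+1}=1+(p-1)(1-P_k),\qquad D_{k+1}\le p(1-P_k)A_k+\frac1\varepsilon.$$

Hence $A_{k+1}\le\frac p{p-1}A_k+\frac1\varepsilon$. Since $(p/(p-1))^{p/2}\le2$, all these iterates satisfy $A_k\le2(A+p/(2\varepsilon))\le3A$. For the last step, $P_k\ge-2$ gives $\gamma_{k+1}\le3p$. □

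The next lemma uses the global minimality of the tilted steps.

**Lemma 3.2.** *The iterates of stage II satisfy $A_k\le13A$. If all $60p^2$ steps of the stage are taken, the last iterate satisfies $A_k\le\frac34A$.*

*Proof.* Put $\kappa=1/p$, and consider a step $k$ taken in Step 4 during stage II. The preceding step was a tilted step with $\beta_k\ge0$, and

$$x_{k+1}+\alpha_kg_k=x_k+\alpha_k\beta_kd_{k-1}.$$

This point lies on ray $k-1$, at or beyond $x_k$. The last inequality of (2.4), applied to that ray, gives

$$f(x_{k+1}+\alpha_kg_k)\ge f_k+\alpha_k\beta_kg_k^\top d_{k-1}=f_k-\alpha_k(\gamma_k-1)\|g_k\|^2.$$

Since $\theta\gamma_k=1-\kappa$, the middle inequality of (2.4) on ray $k$ gives

$$f_{k+1}\le f_k-\alpha_k(\gamma_k-1+\kappa)\|g_k\|^2. \tag{3.2}$$

Combining the last two displays with (2.1) at $x_{k+1}$, we obtain

$$g_{k+1}^\top g_k\ge\Big(\kappa-\frac{L\alpha_k}2\Big)\|g_k\|^2.$$

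Write $r_k=\|g_{k+1}\|^2/\|g_k\|^2$ and $\eta_k=L\alpha_k\|g_k\|^2/(2\varepsilon^2)$. Then $P_k\ge\kappa/r_k-\eta_k$. The total decrease of $f$ over these steps is less than $\delta$. So (3.2) and $\gamma_k\ge1$ give

$$\sum\eta_k\le\frac{Lp\delta}{2\varepsilon^2}=\frac1{256p}.$$

The weighted arithmetic–geometric mean inequality gives $\kappa r^{-1}+(1-\kappa)r^{1/(p-1)}\ge1$ for $r>0$. Also $r_k^{1/(p-1)}\ge\frac12$ by (2.2). Therefore

$$q_k=\frac{1-P_k}{1-\kappa}\le r_k^{1/(p-1)}+2\eta_k\le r_k^{1/(p-1)}(1+4\eta_k).$$

Renumber the iterates of the stage as $0,1,2,\dots$, and let $Q_{i,j}=q_i\cdots q_{j-1}$, with $Q_{j,j}=1$. The ratios $r_k$ telescope, so

$$0\le Q_{i,j}\le R^{2/(p-1)}\exp\Big(4\sum\eta_k\Big)\le4\qquad(i\le j). \tag{3.3}$$

In this stage (2.5) reads $\gamma_{k+1}-1=q_k(\gamma_k-1+\kappa)$ and $D_{k+1}\le q_kD_k+1/\varepsilon$. Hence

$$\gamma_j=1+Q_{0,j}(\gamma_0-1)+\kappa\sum_{i=0}^{j-1}Q_{i,j},\qquad D_j\le Q_{0,j}D_0+\frac1\varepsilon\sum_{i=1}^jQ_{i,j}.$$

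By (3.3), $1\ge Q_{0,j}/4$ and $Q_{i,j}\ge Q_{0,j}/4$. The formula for $\gamma_j$ thus gives

$$\gamma_j\ge\tfrac14Q_{0,j}\max\{\gamma_0,\kappa j\},\qquad \gamma_j\ge\kappa\sum_{i=1}^jQ_{i,j}.$$

Dividing the bound for $D_j$ by $\gamma_j$, we find

$$A_j\le\frac{4\gamma_0A_0}{\max\{\gamma_0,j/p\}}+\frac p\varepsilon.$$

By Lemma 3.1, $A_0\le3A$ and $\gamma_0\le3p$. By (3.1), $p/\varepsilon<A/8$. Hence $A_j\le13A$ for every $j$. For $j=60p^2$ we get $A_j\le\frac35A+\frac18A\le\frac34A$. □

**Lemma 3.3.** *The cycle is well defined and has at most $61p^2$ steps. Unless the algorithm stops, it ends at an index $m$ such that $f_m\le f_s$, $d_m$ is a descent direction, and at least one of the following holds:*

*(a) $f_m\le f_s-\delta$ and $A_m\le2^{3p}A_s$;*

*(b) $A_m\le\frac34A_s$.*

*Proof.* The required steps exist by Lemmas 2.1–2.3, and there are at most $p/2+60p^2+2\le61p^2$ of them. Whenever Step 2 or Step 5 is entered, $A_k\le13A$.

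If the cycle ends in Step 2, or with alternative (i) of Lemma 2.3, then $f_m\le V$ and $A_m\le13\cdot512pR^5A$. By (2.2), $2^{3p}\ge(128R)^5\cdot16p$, so (a) holds.

If it ends in Step 4, then (b) holds by Lemma 3.2.

If it ends with alternative (ii) of Lemma 2.3, then (3.1) gives $A_m\le A/(4p)+13A/100\le\frac34A$. □

We can now prove the main result.

**Theorem 3.1.** *Let Assumption 1.1 hold, let $0<\varepsilon<\|g_1\|$, and read $0/0$ in (1.3) as $0$. Then Algorithm 2.1 is well defined, and all its step lengths are positive. It stops at an iterate with $\|g_k\|\le\varepsilon$ after at most*

$$2^{16}\,p^5\,\frac{L\Delta}{\varepsilon^2}\quad\text{steps},\qquad p=\Big\lceil\log_2\frac{2L\Delta}{\varepsilon^2}\Big\rceil+15.$$

*Every step other than a turning step decreases $f$. Every direction used, except possibly one formed just after a turning step, is a descent direction. A turning step from $x_k$ raises $f$ by at most $\varepsilon^2/(128L)$, and if the algorithm continues, then $f_{k+2}\le f_k$.*

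*Proof.* The first cycle starts with $d_1=-g_1$ and $A_1<1/\varepsilon$. By induction, Lemma 3.3 applies to every cycle. The assertions on step lengths, descent and function values are contained in Lemmas 2.1–2.3.

Among any initial sequence of completed cycles, let $S$ satisfy (a) and let $J$ be the number of the others, which satisfy (b). No completed cycle increases $f$, so

$$S\le\bar S:=\Delta/\delta=64p^2R^2.$$

At the end of these cycles,

$$\frac1G\le A_m\le\frac1\varepsilon\,2^{3pS}\Big(\frac34\Big)^J.$$

Since $\log_2(4/3)>2/5$ and $\log_2R\le p/2$, it follows that $J\le\frac{15}2p\bar S+\frac54p$.

The number of cycles, including the last one, is therefore at most $\bar S+J+1\le8p\bar S$. The number of steps is at most

$$61p^2\cdot8p\bar S=62464\,p^5L\Delta/\varepsilon^2.\qquad\square$$

## 4. Sharpness and examples

We first show that only the logarithmic factor in Theorem 3.1 can be improved.

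**Proposition 4.1.** *There is an absolute constant $c>0$ with the following property. For all $L,\Delta,\varepsilon>0$ there are a dimension $n$ and a function $f$ satisfying Assumption 1.1 with $x_1=0$ such that, for every choice of the $\alpha_k$ and $\beta_k$ in (1.2), $\|g_k\|\le\varepsilon$ implies $k\ge cL\Delta/\varepsilon^2$.*

*Proof.* Carmon, Duchi, Hinder and Sidford [1, Theorem 1 and its proof] construct such an $f$ for which this lower bound holds along every zero-respecting sequence. These are the sequences in which the support of $x_k$ lies in the union of the supports of $g_1,\dots,g_{k-1}$. By (1.2), $x_k$ lies in the span of those gradients, however the scalars were obtained. □

The line search also preserves the classical behaviour on quadratics.

**Proposition 4.2.** *Let $f$ be a strictly convex quadratic, and choose exact minimizers along the ray as deep steps. Then Algorithm 2.1 generates the iterates of the linear conjugate gradient method until it stops.*

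*Proof.* Suppose this is true up to $x_k$. The exact step then minimizes $f$ over $x_1+\operatorname{span}\{g_1,\dots,g_k\}$, a set containing $x_k-g_k/L$. Its value is at most $f_k-\varepsilon^2/(2L)\le V$. So Step 2 takes this step and a new cycle begins. □

The last example explains why the tolerance must be an input to the line search.

**Example 4.1.** Let $n=1$ and $f(x)=\ln(1+\exp(-x))$, which satisfies Assumption 1.1. For every $\alpha_1\ne0$ we have $y_1\ne0$ and $g_2\ne0$, and (1.3) gives $d_2=0$. Hence no step lengths can make the HS gradients tend to zero on this function. The first line search has to reach the prescribed tolerance by itself, as the first deep step of Algorithm 2.1 does.

## 5. Conclusion

For functions that are bounded below and have Lipschitz gradients, a suitable choice of step lengths gives the Hestenes–Stiefel iteration, with $0/0$ read as $0$, the optimal worst-case iteration count up to a logarithmic factor. The result does not need convexity or bounded level sets, and the bound does not depend on the dimension.

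The result is theoretical. The line search uses $L$, $\Delta$ and $\varepsilon$ and solves one-dimensional problems exactly. We have not bounded its number of function evaluations or tested it numerically. We do not know whether the logarithmic factor, the convention for $0/0$, or the isolated uphill steps and non-descent directions can be removed.
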